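# THE PRICE OF PERPLEXITY: HOW TOKEN-LEVEL PREDICTION LIMITS DEPLOYMENT IN IMITATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Imitation learners are trained with per-token cross-entropy and judged by their complete rollouts. We prove that no learner is minimax optimal for both, and we determine the exchange rate. For $B$ stochastic policies containing the expert, each criterion alone permits cumulative loss of order $\log B$ at every horizon $H$. If cross-entropy regret must be at most $\lambda\log B$, the optimal trajectory Hellinger loss for large classes is $H^{1/\lambda}\log B$, up to factors polylogarithmic in $H^{1/\lambda}$. Horizon-free rollouts thus cost a factor $\Theta(\log H)$ in cross-entropy regret. The on-policy lower bound covers randomized learners with memory and known dynamics. Temperature $1/\lambda$ attains the frontier for deterministic classes. For stochastic classes we attain it with a new pooling rule, which moves a power mean toward a median. For small classes and regret budgets $L\le\frac12\log H$, the optimal loss is $\Theta(B(\log^\star H-\log^\star L))$. The iterated logarithm recently found for frozen Bayesian mixing is therefore a limit on every learner that predicts well.

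## 1 INTRODUCTION

A policy that is unsure of the expert's action must hedge to keep its cross-entropy small. When the policy is executed, each hedge is another chance to deviate. How much rollout accuracy must a learner give up in order to predict well?

DAgger reduces imitation to online prediction at the learner's states (Ross et al., 2011). Forward-KL on-policy distillation uses cross-entropy averaged over the generated tokens as the prediction loss (Agarwal et al., 2024). For a class of size $B$, a per-step mixture has regret at most $\log B$ under this loss. Trajectory Hellinger loss can also be made horizon-free, with demonstrations (Foster et al., 2024) or with on-policy labels (Lee et al., 2026). These guarantees belong to different algorithms.

Anonymous (2026) showed that the Bayesian per-step mixture does not achieve both when its weights are frozen during each episode. Its trajectory loss can be of order $H\log B$ for large classes, and is of order $\log^\star H$ for two policies. Those results concern particular deployment and update rules. They leave room for a better rule that keeps the mixture's predictions and avoids its rollouts. We show that no such rule exists, and we find the best compromise.

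1. **The exchange law.** Prediction regret $\lambda\log B$ permits, and in the worst case forces, a horizon factor of about $H^{1/\lambda}$. The constant in the exponent is exact for every $\lambda\ge1$ (Theorem 1; Corollary 2).

2. **An optimal deployment.** A frozen Markov policy attains the law for every finite stochastic class. It uses neither the dynamics nor a random draw shared across the episode (Theorem 4).

3. **The iterated logarithm as a minimax law.** Once the regret budget falls below $\frac12\log H$, each further logarithm applied to the budget costs $\Theta(B)$ in trajectory loss (Theorem 5).

## 2 PROBLEM SETUP

We use a Markov decision process (MDP) with finitely many actions and countably many states. States include the time index. An episode has length $K\le H$, where $H\ge2$, and ends early if a terminal transition occurs. A known class $\Pi$ of at most $B\ge2$ stochastic Markov policies contains the expert $\pi^\star$.

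In the *on-policy protocol*, round $t$ starts with the choice of a policy $\nu_t$. The learner rolls it out for $K_t$ steps. It then receives an independent label $a'_h\sim p_h:=\pi^\star(\cdot\mid s_h)$ at each visited state. The policy may be chosen at random and may use the history of the episode. Write $\nu_{t,h}$ for its action distribution at step $h$. A hidden random draw is covered by passing to conditional action probabilities.

With $\mathsf h^2(P,Q)=1-\sum\sqrt{PQ}$ and $P^\pi$ the trajectory law, define

$$\mathrm{PRED}=\sum_{t\ge1}\mathbb E\,\frac1{K_t}\sum_{h\le K_t}\mathrm{KL}(p_h\|\nu_{t,h}),\qquad \mathrm{TRAJ}=\sum_{t\ge1}\mathbb E\,\mathsf h^2(P^{\pi^\star},P^{\nu_t}).$$

The *prediction regret* PRED is cumulative log-perplexity in excess of the expert's.

In the *offline protocol*, the expert generates each trajectory, its actions are the labels, and $K_t=H$. Deployed policies must be Markov. Here PRED is the area under the curve of excess validation loss.

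For a given MDP and class, minimize the worst-expert value of TRAJ over learners that have $\mathrm{PRED}\le L$ for every expert in the class. These learners may know the MDP. The *frontier* $\mathcal T(B,H,L)$ is the supremum of this value over MDPs and classes.

The smallest budget feasible for all classes is $L=\log B$. Lemma 8 attains it. A class of $B$ policies that always take distinct actions requires it in the first round.

Logarithms are natural, and $\log^\star y=\min\{j\ge0:\log^{\circ j}y<1\}$. The letter $c$ and all asymptotic notation refer to absolute constants.

## 3 WHAT DOES GOOD PREDICTION COST?

Suppose the candidates disagree in some context for a whole episode. To avoid a deviation, the learner must give the minority action probability about $1/H$. If the minority is right, this costs $\log H$ per token. A budget $\lambda\log B$ pays for only $k\approx\lambda\log B/\log H$ such surprises. A class of size $B$ can hide each of $k$ surprises among $B^{1/k}=H^{1/\lambda}$ contexts. The next theorem shows that this obstruction is essentially the only one, even for stochastic experts.

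**Theorem 1 (Exchange law).** *Let $\lambda\ge1$ and $x=(\log H)/\lambda$. In either protocol,*

$$\frac{H^{1/\lambda}\log B}{1000(1+x)^3}\ \le\ \mathcal T(B,H,\lambda\log B)\ \le\ c\,(1+x)^7H^{1/\lambda}\log B .$$

*The upper bound holds for every $B$. The lower bound holds when $\log B\ge x^2$. It uses two actions, deterministic policies, and episodes of length exactly $H$.*

Twice the optimal regret therefore reduces the horizon factor from about $H$ to about $\sqrt H$. No constant multiple removes it. The inverse form of the law has a sharp leading constant.

**Corollary 2 (Price of a given rollout guarantee).** *Let $\lambda^\star$ be the infimum of those $\lambda\ge1$ with $\mathcal T(B,H,\lambda\log B)\le\kappa\log B$. There is an absolute $\kappa_0$ such that the following hold for $\kappa_0\le\kappa\le H$.*

*(a) If $\log B\ge4\log^2\kappa$, then*
$$\lambda^\star=\Big(1+O\Big(\frac{\log\log\kappa}{\log\kappa}\Big)\Big)\frac{\log H}{\log\kappa}.$$

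*(b) If $\kappa\log B\le B/\kappa_0$, then $\lambda^\star=\Theta(\log H/\log\kappa)$.*

Appendix B gives the construction, and Appendix C completes both proofs.

## 4 ATTAINING THE FRONTIER WITH FROZEN POLICIES

### 4.1 Temperature for deterministic classes

For deterministic candidates, a standard decoding rule suffices.

**Proposition 3 (Tempered voting).** *Let $\Pi$ be deterministic, and let $\mu(a\mid s)$ be the fraction of data-consistent candidates that choose $a$ at $s$. For $\lambda\ge1$, deploying $\nu(a\mid s)\propto\mu(a\mid s)^\lambda$ gives $\mathrm{PRED}\le\lambda\log B$ and $\mathrm{TRAJ}\le80H^{1/\lambda}\log B$ in either protocol.*

### 4.2 What replaces temperature for stochastic classes?

Temperature distorts the expert's own randomness. So does every other fixed, non-identity transformation of the mixture: if all candidates play a distribution that the transformation changes, the cumulative loss is infinite. A successful rule must look at how the candidates disagree.

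Fix $0<\delta\le\frac14$ and $\lambda\ge1/(1-3\delta)$. Set

$$A=1+\delta\lambda,\qquad \eta=\frac{A}{(1-\delta)\lambda},\qquad\beta=(1-2\delta)\lambda .$$

Start with uniform weights on $\Pi=\{\pi^i\}$, and update after each episode by

$$w_{t+1}(i)\propto w_t(i)\prod_{h\le K_t}\pi^i(a'_h\mid s_h)^{(1-\delta)\eta/K_t+\delta/4}.\tag{1}$$

At a state $s$, treat each action $a$ separately. With $X_i=\pi^i(a\mid s)$ and current weights $w_i$, form the mean, the power mean, and a set of admissible values:

$$\mu=\sum_iw_iX_i,\qquad g=\Big(\sum_iw_iX_i^\eta\Big)^{1/\eta},\qquad I=\Big\{n>0:\ n+(A-1)\,g\,(g/n)^{1/(A-1)}\le A\mu\Big\}.\tag{2}$$

If $\mu=0$, put $n(a)=0$. Otherwise $0<g\le\mu$, and convexity makes $I$ a closed interval containing $g$. Let $n(a)$ be the point of $I$ nearest to the smallest weighted median of the $X_i$. Deploy $\nu(a\mid s)\propto n(a)$. We call this rule *median pooling*.

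**Theorem 4 (Median pooling).** *For every MDP and every class of at most $B$ stochastic policies containing the expert, in either protocol,*

$$\mathrm{PRED}\le\lambda\log B,\qquad\mathrm{TRAJ}\le c\,\delta^{-7}H^{1/\beta}\log B .$$

*In particular, $\delta=\frac14$ and $\lambda=4+\log H$ give $\mathrm{TRAJ}=O(\log B)$.*

Disagreement opens a gap between $g$ and $\mu$. The interval $I$ contains the forecasts whose cross-entropy this gap can pay for. Averaging can let outliers of total weight $u$ shift a probability by order $u$, which costs order $Hu^2$ over an episode. Median pooling spends the gap to cancel that shift. The outliers' remaining contribution scales as $Hu^\beta$.

## 5 IS THE ITERATED LOGARITHM NECESSARY?

A budget below $\frac12\log H$ cannot pay for even one surprise. The learner must hedge until it has enough evidence. If hedging ends episodes early, it also slows the collection of that evidence.

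**Theorem 5 (Minimax iterated-logarithm law).** *In the on-policy protocol, for $150\log B\le L\le\frac12\log H$,*

$$\mathcal T(B,H,L)=\Theta\big(B\,(\log^\star H-\log^\star L)\big).$$

For two policies, the frozen Bayesian mixture has $\mathrm{TRAJ}\le56(1+\log^\star H)$ (Anonymous, 2026, Theorem 1). The entropy argument in Appendix B.3 of that paper gives $\mathrm{PRED}\le\log2$. Theorem 5 shows that this trajectory loss has the optimal order among all learners with bounded prediction regret. Even a budget of $\log\log\log H$ leaves the order unchanged. The proof is in Appendix D.

## 6 CONCLUSION

Near-optimal per-token cross-entropy can force errors to compound, even with clean labels, a realizable class, and unlimited computation. The cost is polynomial in the horizon for large classes and iterated-logarithmic for a fixed class size. A system that wants both optimal guarantees must report one distribution and act from another. If a single distribution must serve both purposes, median pooling attains the optimal exponent.

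## A GUARANTEES COMPARED AND RELATED WORK

| Deployment | PRED | TRAJ |
|---|---|---|
| Frozen Bayesian mixture (Anonymous, 2026) | $\le\log B$ | $O(H\log B)$ |
| One draw from a tempered posterior (Lee et al., 2026) | can be infinite | $O(\log B)$ |
| Frontier of Theorem 1 | $\le\lambda\log B$ | $\widetilde\Theta(H^{1/\lambda})\log B$ |

Other horizon lower bounds concern misspecification (Rohatgi et al., 2025), label noise (Sriraman et al., 2026; Lee et al., 2026), or joint KL error (Xu et al., 2026). In our setting each criterion is horizon-free alone, and the horizon enters through their combination. Kalai & Vempala (2024) derive hallucination from calibration. Veličković et al. (2026) show that perplexity can misjudge the correctness of Transformer outputs. We instead determine a minimax frontier over all learners.

Several ingredients have precedents.

- The counting in Appendix B parallels the tradeoff between mistakes and abstentions (Sayedi et al., 2010; Zhang & Chaudhuri, 2016), with hedging in the role of abstention.
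- The power mean is the generalized prediction of Vovk's (1990) aggregating algorithm for log loss. It is also a known pooling rule (Amari, 2007; Chan et al., 2026).
- Update (1) combines the inverse-horizon exponent of Sriraman et al. (2026) with constant tempering (Zhang, 2006; Chen et al., 2025).
- The instance in Appendix D.1 and the use of exponential-tower scales come from Anonymous (2026).

The new steps are the projection onto (2), its outlier bound (Lemma 9), and lower bounds that apply to arbitrary learners.

## B CONSTRUCTION FOR THE EXCHANGE LAW

If the expert is deterministic and a policy deviates from it with probability $f$, then

$$\mathsf h^2\ge1-\sqrt{1-f}\ge f/2.\tag{3}$$

Draw one of $\lfloor\log_2B\rfloor$ contexts uniformly in each episode, and give each context an independent uniform expert action in $\{0,1\}$. The first visit to a context causes a deviation with probability at least $\frac12$. Hence, for every $L$,

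$$\mathcal T(B,H,L)\ge\tfrac14\lfloor\log_2B\rfloor\ge\tfrac16\log B.\tag{4}$$

**Proposition 6 (Hidden exceptions).** *Let $0<\zeta<1$, and let $k\ge1$ and $N\ge8/\zeta$ be integers with $N^k\le B$. In either protocol, $L\le(1-\zeta)k\log H$ implies $\mathcal T(B,H,L)\ge\zeta^2kN/64$.*

*Proof.* Each episode draws a uniform context $(j,z)\in[k]\times[N]$ and keeps it for $H$ steps, whatever the actions. For $\theta\in[N]^k$, policy $\pi^\theta$ plays $1$ in the *exceptional* contexts $(j,\theta_j)$ and $0$ elsewhere. Draw $\theta$ uniformly.

Fix a deployed policy and a context. Let $q_h$ be its probability of playing $1$ after $h-1$ zeros, and put $f=1-\prod_h(1-q_h)$. In an ordinary context, $f$ is the deviation probability.

In an exceptional context, the expected per-token loss is at least $(1-2f)\log H$. This is immediate for $f>\frac12$. For $f\le\frac12$ we have $\sum_hq_h\le-\log(1-f)<1$, so Jensen's inequality gives $\frac1H\sum_h\log(1/q_h)\ge\log H$. On-policy, this loss is paid on the all-zero rollout, which has probability $1-f$. Offline, a Markov policy always pays it.

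For $m\in[N]$, consider the episode that visits a new context of block $j$ when $m$ of its contexts are still unseen. With probability $m/N$, the block's exception has not appeared earlier. Let $f_{j,m}$ be the conditional mean of $f$ on this event. Given the event, the past, the deployed policy, and the context, that context is exceptional with probability $1/m$. Averaging over $\theta$ and using (3),

$$\mathbb E_\theta\,\mathrm{PRED}\ge\frac{\log H}N\sum_{j,m}(1-2f_{j,m}),\qquad \mathbb E_\theta\,\mathrm{TRAJ}\ge\frac12\sum_{j,m}\frac{m-1}Nf_{j,m}.$$

The budget forces $\sum f_{j,m}\ge\zeta kN/2$. At most $k(\zeta N/8+1)\le\zeta kN/4$ pairs have $m-1<\zeta N/8$. The other pairs contribute at least $\frac12\cdot\frac\zeta8\cdot\frac{\zeta kN}4$ to the second bound. □

*Proof of the lower bound in Theorem 1.* For $x<8$, we have $e^x\le5(1+x)^3$, and (4) suffices. For $x\ge8$, take

$$\zeta=1/x,\qquad k=\lceil(\log B)/(x-1)\rceil,\qquad N=\lfloor e^{x-2}\rfloor\ge8x .$$

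Since $\log B\ge x^2$, we have $k\le(\log B)/(x-2)$, so $N^k\le B$. Also $(1-\zeta)k\log H\ge\lambda\log B$. Proposition 6 gives the lower bound $e^x\log B/(128e^2x^3)$, and $128e^2<1000$. □

## C PROOFS OF THE UPPER BOUNDS

Along an episode, write

$$e_h=\mathsf h^2(p_h,\nu_{t,h}),\quad d_{i,h}=\mathsf h^2(p_h,\pi^i(\cdot\mid s_h)),\quad D_i=\sum_hd_{i,h},\quad U_t=\sum_iw_t(i)\min\{1,D_i\}.$$

### C.1 From steps to trajectories

The following comparison is known; see Anonymous (2026, Lemma 11) and Lee et al. (2026, Eq. 8). Bounds of this type go back to Dzhaparidze & Valkeila (1990). We include a short proof.

**Lemma 7 (Clipped comparison).** *Let $P,Q$ be the trajectory laws of the expert and a deployed policy, in either order. Then $\mathsf h^2(P,Q)\le40\,\mathbb E_Q\min\{1,\sum_he_h\}$.*

*Proof.* Call the expectation $a$, and let $E_h=\sum_{j\le h}e_j$. This sum is known before action $h$. Let $P'$ follow the policy of $P$ at steps with $E_h\le\frac14$, and the policy of $Q$ afterward. Put $S=\sum_he_h\mathbf 1\{E_h\le\frac14\}\le\frac14$.

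Telescoping the Hellinger affinity over pre-action histories $\xi$ gives

$$\mathsf h^2(P',Q)=\sum_\xi\sqrt{P'(\xi)Q(\xi)}\;e(\xi)\mathbf 1\{E(\xi)\le\tfrac14\}\le\tfrac12(\mathbb E_{P'}S+\mathbb E_QS).$$

Since $P'\le2Q+2(\sqrt{P'}-\sqrt Q)^2$, every bounded $F\ge0$ satisfies $\mathbb E_{P'}F\le2\mathbb E_QF+4\|F\|_\infty\mathsf h^2(P',Q)$. Taking $F=S$ yields $\mathsf h^2(P',Q)\le3a$.

The laws $P$ and $P'$ agree on $\{E_K\le\frac14\}$. Taking $F=\mathbf 1\{E_K>\frac14\}$ therefore gives $\mathsf h^2(P,P')\le P'(E_K>\frac14)\le8a+12a$. The triangle inequality completes the proof, since $(\sqrt3+\sqrt{20})^2<40$. □

We always take $Q$ to be the law that generates the data.

*Proof of Proposition 3.* Let $u_t$ be the fraction of candidates eliminated in round $t$. Then $\sum_tu_t\le\sum_t\log\frac1{1-u_t}\le\log B$. At each visited state, the expert action $a^\star$ has $\mu(a^\star)\ge1-u_t$. Since $\sum_a\mu(a)^\lambda\le1$, we get $\nu(a^\star)\ge(1-u_t)^\lambda$, which bounds PRED.

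Also $e_h\le1-\nu(a^\star)\le(u_t/(1-u_t))^\lambda$. Treating $u_t\le\frac12$ and $u_t>\frac12$ separately gives $\min\{1,\sum_he_h\}\le2H^{1/\lambda}u_t$. Apply Lemma 7. □

### C.2 One potential for both losses

Let $g_h(a)$ be the power mean in (2) at state $s_h$, and set

$$J_t=\frac1{K_t}\sum_h\sum_ap_h(a)\log\frac{p_h(a)}{g_h(a)}.$$

This quantity is nonnegative because $\sum_ag_h(a)\le1$.

**Lemma 8 (Information budget).** *For any $\eta\in(0,1]$, any $\delta\in[0,1)$, and any deployed policies, update (1) satisfies*

$$(1-\delta)\eta\sum_t\mathbb EJ_t+\frac\delta4\sum_t\mathbb EU_t\le\log B .$$

*In particular, deploying the mean $\mu$ with $\eta=1$ and $\delta=0$ gives $\mathrm{PRED}\le\log B$.*

*Proof.* Let $V_t=-\log w_t(\pi^\star)\ge0$, so $V_1=\log B$. Write $\Lambda_{i,h}=\pi^i(a'_h\mid s_h)/p_h(a'_h)$ and $\Lambda_i=\prod_h\Lambda_{i,h}$. Hölder's inequality gives

$$V_{t+1}-V_t\le\frac{1-\delta}{K_t}\sum_h\log\sum_iw_i\Lambda_{i,h}^\eta+\delta\log\sum_iw_i\Lambda_i^{1/4}.$$

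Condition on the past and the deployed policy. On-policy, the labels are independent given the trajectory. Offline, $K_t=H$ and label $h$ has law $p_h$ given the history through $s_h$. In both cases the first term has mean $-(1-\delta)\eta\,\mathbb EJ_t$.

In both cases, each factor $\Lambda_{i,h}^{1/2}e^{d_{i,h}}$ also has conditional mean $(1-d_{i,h})e^{d_{i,h}}\le1$. Thus $\mathbb E\Lambda_i^{1/2}e^{D_i}\le1$. The Jensen and Cauchy–Schwarz inequalities now give

$$\mathbb E\log\sum_iw_i\Lambda_i^{1/4}\le\tfrac12\log\mathbb E\sum_iw_ie^{-D_i}\le-\tfrac14\mathbb EU_t,$$

where we used $1-e^{-D}\ge\frac12\min\{1,D\}$. Summing over rounds proves the claim. □

### C.3 Median pooling suppresses outliers

The parameters of Theorem 4 satisfy

$$\delta\le\eta\le1-\delta,\quad A-1\ge\delta,\quad\beta>1,\quad A(1/\eta-1)=\beta-1,\quad A/\eta\le2\beta.\tag{5}$$

Fix one action, a number $p\ge0$, and any set $G$ of candidates. Define

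$$u=\sum_{i\notin G}w_i,\qquad b=\sum_{i\in G}w_i(\sqrt{X_i}-\sqrt p)^2,\qquad o=\sum_{i\notin G}w_iX_i .$$

Suppose $u\le\frac14$. Then members of $G$ with total weight at least $\frac14$ lie at the median or beyond it, as seen from $p$. Hence

$$(\sqrt{\mathrm{med}}-\sqrt p)^2\le4b.\tag{6}$$

**Lemma 9 (Outlier bound).** *Let $\varepsilon=\delta^3/2500$. If $u\le\varepsilon$, the pooled value $n$ satisfies*

$$(\sqrt n-\sqrt p)^2\le8\varepsilon^{-2}b+\varepsilon^{-A/\eta}u^{\beta-1}o .$$

*Proof.* If $\mu=0$, then $n=0$ and $b=(1-u)p$, so the claim holds. Assume $\mu>0$. The value $n$ lies between the median and any point of $I$. By (6), it suffices to find one point $n^\circ\in I$ that obeys the bound.

Directly from (2), $I\supseteq[g^A\mu^{1-A},\mu]$. Let $y=\sum_{i\notin G}w_iX_i^\eta$. Hölder's inequality gives $y\le u^{1-\eta}o^\eta$.

*Case 1: $p\le g$ and $y\ge\varepsilon g^\eta$.* Then $o>0$ and $g\le\varepsilon^{-1/\eta}u^{1/\eta-1}o$. Take $n^\circ=\max\{p,g^A\mu^{1-A}\}\in I$. Since $\mu\ge o$,

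$$(\sqrt{n^\circ}-\sqrt p)^2\le g^Ao^{1-A}\le\varepsilon^{-A/\eta}u^{\beta-1}o.$$

Outside Case 1, either $g<p$ or

$$(1-\varepsilon)g^\eta\le\sum_{i\in G}w_iX_i^\eta.\tag{7}$$

By concavity, the right side of (7) is at most $(2p+2b)^\eta$. Also $(1-\varepsilon)^{1/\eta}\ge\frac12$. Both alternatives therefore imply $g\le4(p+b)$.

*Case 2: Case 1 fails and $b\ge\varepsilon^2p$.* Take $n^\circ=g$. Its squared error is at most $\max\{g,p\}\le8\varepsilon^{-2}b$.

*Case 3: Case 1 fails and $b<\varepsilon^2p$.* By homogeneity, rescale $p$ and all $X_i$ so that $p=1$. Put $\rho=1/\eta$, $Y_i=X_i^\eta-1$, and $\sigma=\sum_iw_iY_i=g^\eta-1$. Split $\sigma=\sigma_G+\sigma_O$ into the sums over $G$ and its complement.

From $|Y_i|\le|X_i-1|\le2|\sqrt{X_i}-1|+(\sqrt{X_i}-1)^2$, we obtain $|\sigma_G|\le3\sqrt b\le3\varepsilon$. Hence $\sigma\ge\sigma_G-u\ge-4\varepsilon$. If $\sigma\ge0$, then (7) gives $(1-\varepsilon)(1+\sigma)\le1+3\varepsilon$. Thus $|\sigma|\le5\varepsilon$, and $z=\log g$ satisfies

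$$|z|\le2\rho|\sigma|\le\delta,\qquad g\le2.\tag{8}$$

If $|\sigma|\le2|\sigma_G|$, take $n^\circ=g$. Then $|\sqrt g-1|\le|z|\le12\sqrt b/\delta$, which is enough.

Otherwise $|\sigma_O|\ge|\sigma|/2$. We show that $p=1$ itself belongs to $I$. Membership is equivalent to

$$g\big[e^{-z}+(A-1)e^{z/(A-1)}-A\big]\le A(\mu-g).$$

Using $e^t\le1+t+t^2$ for $|t|\le1$, the bracket is at most $Az^2/(A-1)\le Az^2/\delta$. By (8), it remains to prove

$$\mu-g\ge8\rho^2\sigma^2/\delta.\tag{9}$$

Let $\psi(t)=(1+t)^\rho-1-\rho t$. This function is convex and nonnegative on $[-1,\infty)$, and $\mu-g=\sum_iw_i\psi(Y_i)-\psi(\sigma)$. For $|t|\le\delta$, we have $|(\rho-2)\log(1+t)|\le\frac43<\log4$. Taylor's theorem therefore gives

$$\tfrac18\rho(\rho-1)t^2\le\psi(t)\le2\rho(\rho-1)t^2\qquad(|t|\le\delta).$$

Set $v=8\varepsilon/\delta\ge u$, so that $|\sigma_O/v|\le\delta$. Apply Jensen's inequality to the outliers, with extra mass $v-u$ at zero:

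$$\sum_{i\notin G}w_i\psi(Y_i)\ge v\,\psi(\sigma_O/v)\ge\frac{\rho(\rho-1)\sigma^2}{32v}.$$

Since $1/(32v)>9/\delta^2$, it follows that $\mu-g\ge8\rho(\rho-1)\sigma^2/\delta^2$. Finally, (5) gives $\rho-1\ge\delta\rho$, which proves (9). □

### C.4 Completing the proofs

Let $\varphi(p,n)=p\log(p/n)-p+n\ge0$. For a distribution $p$ and $\nu=n/\sum_an(a)$,

$$\mathrm{KL}(p\|\nu)\le\sum_a\varphi(p(a),n(a)),\qquad\mathsf h^2(p,\nu)\le\sum_a\big(\sqrt{n(a)}-\sqrt{p(a)}\big)^2.\tag{10}$$

The first inequality uses $\log y\le y-1$. For the second, let $\vartheta\le\pi/2$ be the angle between $\sqrt p$ and $\sqrt\nu$. Then $1-\cos\vartheta\le\sin^2\vartheta$, which is the squared distance from $\sqrt p$ to the line through $\sqrt n$. The expert always has positive weight, so actions with $\mu=0$ have $p=0$ and can be omitted.

*Proof of Theorem 4.* For one action, put $\tilde p=g(g/n)^{1/(A-1)}$. Expanding gives the identity

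$$A[\varphi(p,g)+\mu-g]-\varphi(p,n)=(A-1)\varphi(p,\tilde p)+\big[A\mu-n-(A-1)\tilde p\big].$$

Both terms on the right are nonnegative, the second because $n\in I$. Summing over actions and using (10),

$$\mathrm{KL}(p_h\|\nu_{t,h})\le A\sum_ap_h(a)\log\frac{p_h(a)}{g_h(a)}.$$

Lemma 8 gives $\mathrm{PRED}\le A\log B/((1-\delta)\eta)=\lambda\log B$.

For the trajectory bound, fix a realized episode and choose $G=\{i:D_i\le1\}$. This choice is allowed because Lemma 9 holds for every set. Then $U_t=\sum_{i\in G}w_iD_i+u$. If $u\le\varepsilon$, sum Lemma 9 over actions, noting that $\sum_ao(a)=u$:

$$e_h\le16\varepsilon^{-2}\sum_{i\in G}w_id_{i,h}+\varepsilon^{-A/\eta}u^\beta .$$

Now sum over steps, and use (5) and $\min\{1,y\}\le y^{1/\beta}$ to obtain

$$\min\Big\{1,\sum_he_h\Big\}\le16\varepsilon^{-2}H^{1/\beta}U_t .$$

This also holds when $u>\varepsilon$, since the right side then exceeds one. Lemmas 7 and 8 yield $\mathrm{TRAJ}\le2560\,\varepsilon^{-2}\delta^{-1}H^{1/\beta}\log B$. □

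*Proof of the upper bound in Theorem 1.* Take $\delta=1/(4+x)$. If $\lambda\ge1/(1-3\delta)$, apply Theorem 4 and note that $H^{1/\beta}\le e^{x(1+4\delta)}\le e^{x+4}$.

Otherwise $\log H=\lambda x\le x+3$. Deploy the mean with $\eta=1$ and $\delta=0$ in (1). Since $2\mathsf h^2\le\mathrm{KL}$, Lemmas 7 and 8 give $\mathrm{PRED}\le\log B$ and $\mathrm{TRAJ}\le20H\log B\le20e^{x+3}\log B$. □

*Proof of Corollary 2.* Let $x_\pm=\log\kappa\pm8\log\log\kappa$, with $\kappa_0$ large. The upper bound of Theorem 1 gives $\lambda^\star\le(\log H)/x_-$ for every $B$. Under the hypothesis of (a), its lower bound gives $\lambda^\star\ge(\log H)/x_+$. This last inequality is trivial if its right side is below one.

For (b), take $N=\min\{B,\lceil\kappa^2\rceil\}$ and $k=\lfloor\log B/\log N\rfloor\ge\log B/(6\log\kappa)$. For either value of $N$, we have $kN/256>\kappa\log B$. Proposition 6 with $\zeta=\frac12$ gives $\lambda^\star\ge\log H/(12\log\kappa)$. □

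## D PROOF OF THE ITERATED-LOGARITHM LAW

Write $\Delta=\log^\star H-\log^\star L$. The hypotheses of Theorem 5 imply $\Delta\ge1$ and $L>100$.

### D.1 A regret budget limits the growth of evidence

Proposition 6 with $k=1$, $N=B$, and $\zeta=\frac12$ gives $\mathcal T=\Omega(B)$ for $B\ge16$. Inequality (4) covers smaller $B$. It therefore suffices to prove $\mathcal T\ge(B-1)(\Delta-2)/8$.

Draw a context uniformly from $[B-1]$. The actions are $0$ and $\dagger$, and $\dagger$ ends the episode. Policy $\pi^0$ always plays $0$. Policy $\pi^j$ is uniform on the two actions in context $j$ and plays $0$ elsewhere.

Fix $j$. Let $K_v$ be the length of the $v$-th episode in context $j$, and let $N_v=\sum_{v'<v}K_{v'}$. Condition on the history before that episode and on its deployed policy. Let $R_v$ be the expected per-token loss of this episode if $\pi^j$ were the expert. The conditional law of the rollout does not depend on the expert.

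Let $q_h$ be the learner's probability of $\dagger$ at step $h$. Its KL loss against $\pi^j$ is at least $\frac12\log(1/q_h)-\log2$. By the arithmetic–geometric mean inequality,

$$\log K_v\le\frac1{K_v}\sum_{h\le K_v}\log\frac1{q_h}+\log\sum_{h\le K_v}q_h .$$

The conditional mean of $\sum_{h\le K_v}q_h$ is the probability of playing $\dagger$, which is at most one. Hence the conditional mean of $\log K_v$ is at most $2R_v+\log4$.

Under $\pi^0$, every label is zero. Under $\pi^j$, each such history before visit $v$ has relative likelihood $2^{-N_v}$. The budget under $\pi^j$ therefore implies $\sum_v\mathbb E_{\pi^0}[2^{-N_v}R_v]\le L$. Since $N_v\ge v-1$,

$$\mathbb E_{\pi^0}\sum_v2^{-N_v}\log K_v\le2L+3 .$$

By Markov's inequality, with probability at least $\frac12$ we have $K_v\le\exp(5L\,2^{N_v})$ for all $v$. On this event, $N_v\le y$ and $y\ge L$ imply

$$N_{v+1}\le y+\exp(5y2^y)\le\exp(e^y).$$

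Induction gives $\log^\star K_v\le\log^\star L+2v$. Thus $K_v<H$ whenever $2v<\Delta$, and every such episode contains $\dagger$. Under $\pi^0$, each context contributes at least $(\Delta-2)/4$ deviations in expectation. Sum over contexts and apply (3). □

### D.2 A matching learner

Define $\ell=L/(150\log B)\ge1$ and $\gamma=e^{1-\ell}$. Use weights $w_t(i)\propto r_t(i)$, where $r_1(i)=1$ and $r_{t+1}(i)=r_t(i)\Lambda_i^{1/2}$. The unknown expert's likelihood cancels on normalization. Deploy

$$\nu(a\mid s)\propto n(a)=\max\{\mathrm{med}(a),\gamma\mu(a)\}.$$

*Information.* The increment of $-\log w_t(\pi^\star)$ is $\log\sum_iw_i\Lambda_i^{1/2}$. Condition on the past and the trajectory. Jensen's inequality over all labels bounds the mean increment by $\log\sum_iw_ie^{-D_i}\le-(1-e^{-1})U_t$. Applying it over all labels except label $h$ gives instead the bound $\mathbb E\log\sum_iw_i\Lambda_{i,h}^{1/2}\le-\frac12\mathrm{KL}(p_h\|\mu_h)$. Telescoping each bound,

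$$\sum_t\mathbb EU_t\le1.6\log B,\qquad\sum_t\mathbb E\max_h\mathrm{KL}(p_h\|\mu_h)\le2\log B.\tag{11}$$

For each action,

$$(\sqrt n-\sqrt p)^2\le(\sqrt{\mathrm{med}}-\sqrt p)^2+\gamma(\sqrt\mu-\sqrt p)^2.$$

Indeed, if $n=\gamma\mu\le p$, then $n$ lies between the median and $p$. If $n=\gamma\mu>p$, the second term suffices. By (6) and convexity of $\mathsf h^2$, any set $G$ of weight at least $\frac34$ satisfies

$$\sum_a\big(\sqrt{n(a)}-\sqrt{p_h(a)}\big)^2\le8\sum_{i\in G}w_id_{i,h}+2\gamma\sum_iw_id_{i,h}.\tag{12}$$

*Prediction.* If $n\ge p/4$, then $\varphi(p,n)\le(p-n)^2/n\le9(\sqrt p-\sqrt n)^2$. If $n<p/4$, then $p\le4(\sqrt p-\sqrt n)^2$, and $n\ge\gamma\mu$ gives $\varphi(p,n)\le\varphi(p,\mu)+\ell p$. Use (10), and use (12) with $G=\Pi$:

$$\mathrm{KL}(p_h\|\nu_{t,h})\le\mathrm{KL}(p_h\|\mu_h)+90\,\ell\,U_t .$$

By (11), $\mathrm{PRED}\le(2+144\ell)\log B\le L$.

*Trajectories.* Take $G=\{i:D_i\le1\}$. If its weight is below $\frac34$, then $4U_t\ge1$. Otherwise sum (12) over steps, and split the last term according to whether $D_i\le L$. Since $w_t(i)\le r_t(i)$, both cases give

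$$\min\Big\{1,\sum_he_h\Big\}\le(8+2\gamma L)U_t+2\sum_i\min\{1,r_t(i)D_i\}\mathbf 1\{D_i>L\}.\tag{13}$$

We have $\gamma L\le150\log B$. By (11), the first term sums in expectation to $O(\log^2B)=O(B)$.

For the second term, fix $i$. Write $D_t$ for its distance in round $t$, and put $S_t=\sum_{t'<t}D_{t'}$. Call a round *heavy* if $D_t>L$. Call it a *jump* if also $D_t>e^{S_t/2}$.

Let $4y_j$ be the distance at the $j$-th jump. Then $y_1>L/4\ge\log L$ and $y_{j+1}>e^{2y_j}/4\ge e^{y_j}$. Since $y_j\le H$, there are at most $\Delta+2$ jumps on every path.

Now let $Z_t=r_t(i)e^{S_t}$. It starts at one and is a nonnegative supermartingale for the filtration that reveals round $t$'s trajectory but not its labels. The time $\tau_j$ of the $j$-th heavy round is a stopping time, so $\mathbb E[Z_{\tau_j}\mathbf 1\{\tau_j<\infty\}]\le1$. If this round is not a jump, then

$$r_{\tau_j}(i)D_{\tau_j}\le Z_{\tau_j}e^{-S_{\tau_j}/2}\le Z_{\tau_j}e^{-(j-1)L/2}.$$

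These rounds contribute at most $2$ in expectation. Candidate $i$ thus contributes at most $\Delta+4$, summed over all rounds, to the last sum in (13). Lemma 7 gives $\mathrm{TRAJ}=O(B\Delta)$. □

## E LIMITS OF THE RESULTS AND OPEN QUESTIONS

The results concern finite realizable classes and expected cumulative losses. A uniformly chosen iterate among the first $T$ inherits both upper bounds divided by $T$. We do not claim the sharp constant of Corollary 2 for a single final iterate. Median pooling evaluates every candidate at each state, so it is not efficient for exponentially large classes.

Theorem 1 leaves a gap polynomial in $1+(\log H)/\lambda$. Its lower bound persists if the expert reveals full action distributions, because the hard experts are deterministic. Its offline form uses the Markov restriction, since a policy with memory can read earlier expert actions from a demonstration.

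The lower bound in Theorem 5 uses sampled labels and normalization by the realized episode length. We do not claim it for normalization by $H$. The frontiers for misspecified classes and for single-state feedback remain open.
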